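# Soft Sorts without Annealing: Sharp Soft-Hard Equivalence for Rank-Based Portfolio Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AlphaGlass model of Bell et al. (2026) is trained through a smooth rank-and-mask layer but traded through a hard quantile sort. The two are known to agree for a fixed signal as the layer's temperatures go to zero. We determine the worst-case difference between their Sharpe ratios, up to an absolute constant, under a bound on the number of stocks near the cutoffs. The result is uniform over signals and needs no gap between scores. When the cutoff is anchored at a stock's soft rank, the difference vanishes at fixed, and even diverging, temperatures as the cross-section grows. Under further regularity, the backpropagated gradient consistently estimates the gradient of the hard population Sharpe ratio. We also derive a nearly optimal oracle inequality for the traded portfolio. If signals can be shrunk freely, soft training can select the worst rule at every temperature, and we give a penalized objective that prevents this.

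JEL Classification: G11, C14, C45

Keywords: Portfolio sorts, Sharpe ratio, differentiable ranking, oracle inequalities

## 1 Introduction

When does a portfolio that is convenient to optimize stand in for the portfolio that an investor holds? Quantile sorts are step functions of the underlying signals, so end-to-end methods replace them with smooth weights during training. The investor then trades the hard sort of the fitted signal. A guarantee for this procedure has to cover the temperatures used in training and the signal that the optimizer selects.

Bell et al. (2026, Theorem 1) establish soft-hard equivalence for their rank-and-mask layer. Their theorem fixes one signal and sends both the rank temperature $\tau_r$ and the mask temperature $\tau_m$ to zero. Its error bound is informative when $\tau_r$ is below the smallest gap between any two signals, which is of order $n^{-2}$ for $n$ independent draws from a bounded density. Its gradient statement is that the soft gradient tends to zero. Their consistency theorem and oracle inequality concern the soft portfolio at fixed temperatures, so they leave open how the hard sort of the fitted signal performs.

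We start from the observation that accurate masks do not require accurate ranks. A mask only has to place each stock on the correct side of the cutoff. Every stock between a given stock and the cutoff pushes the two soft ranks apart, so a large cross-section sharpens the mask.

We make three contributions. First, we find the exact worst-case order of the soft-hard gap. With $k$ stocks per leg and crowding parameters $(M,\alpha)$, defined below, the gap for the layer in Section 2.2 of Bell et al. (2026) is of order

$$\frac{1+\tau_m}{k}+\Big(\frac{M\tau_r\tau_m}{k}\Big)^{\alpha/(1+\alpha)}.$$

For decile portfolios, worst-case equivalence therefore holds if and only if $\tau_m=o(n)$ and $\tau_r\tau_m=o(n)$. We also obtain the sharp order for the slightly different layer used in their proofs.

Second, we show that the layer supplies informative gradients. In regular markets and at fixed temperatures, backpropagation estimates the gradient of the hard population Sharpe ratio from $T$ months with error $O_p(n^{-1/2}+T^{-1/2})$.

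Finally, we bound the out-of-sample shortfall of the traded portfolio and match the bound from below up to a logarithmic factor. A penalized version of the objective extends the guarantee to classes that contain degenerate signals.

The closest result outside finance is that of Rastegar (2026), who proves a uniform $O(\tau^\alpha)$ bound for softmax routing under a margin-tail condition. Our crowding condition, like that one, is in the tradition of Mammen and Tsybakov (1999), and our fixed-cutoff rate is a rank-based counterpart of that bound. The anchored rate is different in kind, because it vanishes at constant temperature. Qin et al. (2010) use logistic approximations of ranks and truncation in information retrieval, and Xie et al. (2020) smooth top-$k$ selection by optimal transport. Both bound the error through score gaps. Antczak et al. (2026) control the hardness of a mask directly through its second moment.

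In econometrics, smoothing a discontinuous criterion is familiar from Horowitz (1992). Barendse and Cheng (2026) develop inference for the Sharpe ratio of a smoothed long-short portfolio, whereas our target is the unsmoothed one. Mohri and Zhong (2026) show that small score differences make preference-learning surrogates inconsistent, a mechanism related to our counterexample. Our penalty adapts the idea behind empirical margin bounds (Koltchinskii and Panchenko, 2002).

Section 2 sets up the model. Section 3 states the equivalence theorem and its converse. Section 4 treats gradients, and Section 5 treats out-of-sample performance. Section 6 summarizes, and the Appendix contains all proofs.

## 2 Methodology

### 2.1 Portfolio weights

Each month there are $n$ stocks with characteristics $X_{i,t}$ and subsequent returns $r_{i,t}$. A rule $\theta\in\Theta$ assigns signals $s_i=s_\theta(X_{i,t})$. We omit $t$ and $\theta$ when no confusion arises.

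Fix $1\le k\le n/2$. Let $c$ be the $k$-th largest signal and $h\in\{0,1\}^n$ the indicator of the $k$ largest signals, with ties broken by index. With $\phi(x)=1/(1+e^{-x})$, define

$$G(x)=\sum_{j=1}^n\phi\Big(\frac{x-s_j}{\tau_r}\Big),\qquad m_i=\phi\Big(\frac{G(s_i)-a}{\tau_m}\Big). \tag{1}$$

The soft rank of stock $i$ is $G(s_i)+1/2$, and $m$ is the long mask. Bell et al. (2026) use two choices of $a$, and we cover both:

- *Anchored cutoff:* $a=G(c)$, as in the description of their method (their Section 2.2).
- *Fixed cutoff:* $a=n-k$, as in the proof of their Theorem 1 (their Appendix K).

The soft long leg is $m/|m|_1$ and the hard long leg is $h/k$, where $|\cdot|_1$ sums absolute values across stocks. The short legs apply the same construction to $-s$. Subtracting short from long gives weights $w^{\rm soft},w^{\rm hard}$ and returns $\pi^{\rm soft},\pi^{\rm hard}$.

We measure the softness of a leg by

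$$D=|m-h|_1=\min_{|A|=k}|m-1_A|_1.$$

The equality holds because masks increase with signals. Writing $D^+$ and $D^-$ for the two legs, we define the *leakage* as

$$\Lambda=\min\{4,\;2(D^++D^-)/k\}. \tag{2}$$

For each leg, crowding at the cutoff is described by

$$N(u)=\#\{i:|s_i-c|\le u\},\qquad K(u)=\sum_i e^{-|s_i-c|/u}.$$

### 2.2 Assumptions and notation

We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_T$ for the root mean square over the sample months.

- **Assumption A1 (Data).** The monthly data $(X_{i,t},r_{i,t})_{i\le n}$ are strictly stationary and $\beta$-mixing with $\sum_j\beta(j)^{1/2}<\infty$, and $|r_{i,t}|\le R$.
- **Assumption A2 (Crowding).** For constants $M>0$ and $\alpha\in(0,1]$, both legs of the rule satisfy $\|N(u)\|_4\le 4+k(Mu)^\alpha$ for all $u>0$.

A1 is taken from Bell et al. (2026) and is maintained throughout. It places no restriction on dependence within a month. A2 is invoked only where stated. It permits some ties, and it holds with $\alpha=1$ when signals are conditionally i.i.d. with a bounded density (Appendix A.2).

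Let $\mu$, $\sigma$ and $\mathrm{SR}=\mu/\sigma$ denote population means, volatilities and Sharpe ratios, with hats for sample versions. A nonzero mean with zero volatility has Sharpe ratio $\pm\infty$. The sensitivity of a rule is

$$\kappa(\theta)=R\,\big(1+|\mathrm{SR}^{\rm hard}(\theta)|\big)/\sigma^{\rm hard}(\theta).$$

Let $V\ge1$ bound the VC dimension of the sets $\{(x,x',y):s_\theta(x)-s_\theta(x')>uy\}$, indexed by $\theta\in\Theta$ and $u>0$. For ReLU networks of bounded depth with $P$ parameters, including the AlphaGlass architecture, $V=O(P\log P)$ (Bartlett et al., 2019). For an integer block length $1\le b\le T/2$ and $\delta\in(0,1)$, set

$$T_b=\Big\lfloor\frac{T}{2b}\Big\rfloor,\qquad \zeta=\sqrt{\frac{V\log(nT)+\log(1/\delta)}{T_b}}. \tag{3}$$

The letter $C$ denotes absolute constants that may change from line to line. Suprema are assumed measurable.

## 3 Soft-hard equivalence

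The size of the gap is governed by

$$\varepsilon=\frac{1+\tau_m}{k}+\begin{cases}(M\tau_r)^\alpha&\text{(fixed cutoff)},\\[2pt] (M\tau_r\tau_m/k)^{\alpha/(1+\alpha)}&\text{(anchored cutoff)}.\end{cases} \tag{4}$$

**Theorem 1 (Uniform soft-hard equivalence)**

1. *Every cross-section:* For any signals and temperatures, $|w^{\rm soft}-w^{\rm hard}|_1\le\Lambda$. Let $\psi=2/(e^{1/(10\tau_m)}-1)\le20\tau_m$. With the fixed cutoff, each leg satisfies
$$D\le 23K(\tau_r)+\psi, \tag{5}$$
and $K$ may be centered at any point between the $k$-th and $(k+1)$-th largest signals. With the anchored cutoff,
$$D\le\min\Big\{K\Big(\frac{10\tau_r\tau_m}{N(\tau_r)}\Big),\ \inf_{u>0}\Big[N(u)+\frac{4\tau_r\tau_m}{u}\Big]\Big\}+\psi. \tag{6}$$

2. *Population Sharpe ratios:* If $\theta$ satisfies A2, then $\|\Lambda\|_4\le C\varepsilon$. Moreover,
$$|\mathrm{SR}^{\rm soft}(\theta)-\mathrm{SR}^{\rm hard}(\theta)|\le C\kappa(\theta)\,\varepsilon$$
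whenever the right side is at most one. If the cutoff is anchored and both legs satisfy $\mathbb P(N(\tau_r)<\rho k)\le k^{-4}$ for some $\rho>0$, then $\varepsilon$ may be replaced by
$$\frac{1+\tau_m}{k}+\Big(\frac{M\tau_r\tau_m}{\rho k}\Big)^\alpha. \tag{7}$$

3. *Uniformity in the sample:* With probability at least $1-\delta-2T_b\beta(b)$, the following holds simultaneously for all temperatures and all $\theta\in\Theta$ satisfying A2. With $\varepsilon$ as in (4), $\|\Lambda\|_T\le C(\varepsilon+\zeta)$, and
$$|\widehat{\mathrm{SR}}{}^{\rm soft}_T(\theta)-\mathrm{SR}^{\rm hard}(\theta)|\le C\kappa(\theta)(\varepsilon+\zeta)$$
whenever the right side is at most one.

The theorem has several implications.

- *Zero-temperature limit:* Center (5) at the midpoint. If all signal gaps are at least $\Delta$, then $K(\tau_r)\le2e^{-\Delta/(2\tau_r)}/(1-e^{-\Delta/\tau_r})$. This gives part 1 of Theorem 1 in Bell et al. (2026), with constants that fall with $k$. If ties have probability zero, dominated convergence gives $\|\Lambda\|_2\to0$ as the temperatures vanish, which yields their part 2. Neither step uses A2.
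- *No annealing:* With the anchored cutoff and $\alpha=1$, the gap at fixed temperatures is $O(k^{-1/2})$. It is $O(1/k)$ under the condition for (7), which asks that a fixed share of stocks lie within $\tau_r$ of each cutoff.
- *Choice of cutoff:* The anchored term in (4) is a weighted geometric mean of $(M\tau_r)^\alpha$ and $\tau_m/k$. The anchored rate is thus never worse in order than the fixed rate.
- *Data-driven choices:* Part 3 applies to fitted signals and tuned temperatures.

Neither rate in (4) can be improved.

**Theorem 2 (Sharpness)**
Let $k\ge3$ and $n\ge4k$. Fix either cutoff and any $\tau_r,\tau_m,M,\alpha$. There is a market with i.i.d. months and a class of two rules, each satisfying A2 with $\kappa\le3$, such that:

1. Both rules have $|\mathrm{SR}^{\rm soft}-\mathrm{SR}^{\rm hard}|\ge\min\{1,\varepsilon\}/900$.
2. The rule with the higher soft Sharpe ratio has a hard Sharpe ratio that is lower by at least $\min\{1,\varepsilon\}/900$. For every $T$, maximizing $\widehat{\mathrm{SR}}{}^{\rm soft}_T$ selects this rule with probability at least $1/2$.

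Over rules that satisfy A2 and have bounded sensitivity, the worst-case gap therefore vanishes exactly when $\varepsilon\to0$. Part 2 shows that the investor can lose an amount of the same order.

## 4 Gradients

In a finite sample without ties, the hard Sharpe ratio is locally constant in $\theta$. Its population counterpart typically has a nonzero gradient, and this is the direction that training should follow. We use the following condition at an interior point $\theta$ of a Euclidean parameter space.

- **Assumption A3 (Regularity).** Near $\theta$, the map $\vartheta\mapsto s_\vartheta(x)$ is $L$-Lipschitz for every $x$. Almost surely, the $n$ signals are distinct and differentiable at $\theta$. The joint density $p_\vartheta$ of one month's signals and returns is differentiable in quadratic mean: for some score $U$,
$$\int\Big(\sqrt{p_{\theta+v}}-\sqrt{p_\theta}-\tfrac12v^\top U\sqrt{p_\theta}\Big)^2=o(|v|^2).$$
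The largest eigenvalue of $\mathbb E[UU^\top]$ is at most $\mathcal In$.

Thus $\mathcal I$ bounds the Fisher information per stock.

**Theorem 3 (Gradient consistency)**
Suppose A3 holds, $\sigma^{\rm hard}(\theta)>0$ and $\|\Lambda\|_4\le\sigma^{\rm hard}(\theta)/(2R)$. Then $\mathrm{SR}^{\rm hard}$ is differentiable at $\theta$. There is a constant $C'$, depending only on upper bounds for $R/\sigma^{\rm hard}(\theta)$ and $\sum_j\beta(j)^{1/2}$, such that for $T\ge C'/\delta$, with probability at least $1-\delta$,

$$\big|\nabla\widehat{\mathrm{SR}}{}^{\rm soft}_T(\theta)-\nabla\mathrm{SR}^{\rm hard}(\theta)\big|\le C'\|\Lambda\|_4\Big(\sqrt{\mathcal In}+\frac{Ln}{\tau_r\tau_m\sqrt{\delta T}}\Big). \tag{8}$$

Consider anchored deciles at fixed temperatures, with (7) valid for $\alpha=1$ and the other constants held fixed. Then $\|\Lambda\|_4=O(1/n)$, and the gradient error is $O_p(n^{-1/2}+T^{-1/2})$. Appendix A.2 verifies A2, A3 and the condition for (7) in a Gaussian design.

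## 5 Out-of-sample performance of the traded portfolio

### 5.1 The original objective

Let $\hat\theta_T$ maximize the soft sample Sharpe ratio over $\Theta$. We evaluate it by the Sharpe ratio of its hard sort.

**Theorem 4 (Oracle inequality for the hard portfolio)**

1. *Upper bound:* Suppose every rule satisfies A2 with the same $(M,\alpha)$ and has $\kappa(\theta)\le\bar\kappa$. With probability at least $1-\delta-2T_b\beta(b)$,
$$\sup_{\theta\in\Theta}\mathrm{SR}^{\rm hard}(\theta)-\mathrm{SR}^{\rm hard}(\hat\theta_T)\le C\bar\kappa(\varepsilon+\zeta),$$
provided the right side is at most one.
2. *Lower bound:* For all $n,k,M,\alpha,T$ and every integer $V\ge1$, there are a class and a family of i.i.d. markets satisfying these conditions with $\bar\kappa=2$, such that every estimator has expected shortfall at least $\frac18\min\{1,\sqrt{V/T}\}$ in one of the markets.

Together with Theorem 2, this determines the worst-case shortfall for independent months, up to the logarithm in $\zeta$. The statistical term involves neither the temperatures nor a Lipschitz constant.

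### 5.2 Classes that allow signals to shrink

The gates in AlphaGlass can scale a signal toward zero, so no single $M$ covers the whole architecture. The optimizer can exploit this freedom.

**Proposition 1 (Failure at every temperature)**
Let $n=10k$, $x_i=(i-(n+1)/2)/n$ and $s_\theta(x)=\theta x$ for $0<|\theta|\le1$. There is an i.i.d. market in which $\sigma^{\rm hard}=1$ and $\mathrm{SR}^{\rm hard}(\theta)=-\operatorname{sign}(\theta)/2$, with the following property. With probability at least $1-2e^{-T/32}$, for both cutoffs and all temperatures, every rule within $1/4$ of the supremum of $\widehat{\mathrm{SR}}{}^{\rm soft}_T$ has $\theta>0$. The same holds after subtracting any $\ell_1$ penalty on $\theta$.

Soft training thus delivers a Sharpe ratio of $-1/2$ when $+1/2$ is available, under any annealing schedule. This does not contradict the formal statements of Bell et al. (2026), because the class is not compact and its soft volatility has no positive lower bound. However, the volatility bound also fails in any class whose gates can all approach zero.

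We correct the objective by charging each rule for its own leakage:

$$J_T(\theta)=\frac{\hat\mu^{\rm soft}_T(\theta)-p_T(\theta)}{\hat\sigma^{\rm soft}_T(\theta)+p_T(\theta)},\qquad p_T(\theta)=R\big(\|\Lambda(\theta)\|_T+64\zeta\big). \tag{9}$$

Leakage is a Lipschitz function of the masks, so for network signals $J_T$ is differentiable almost everywhere. Let $\tilde\theta_T$ be any rule with $J_T(\tilde\theta_T)\ge\sup_\Theta J_T-\zeta$.

**Theorem 5 (Oracle inequality for arbitrary classes)**
Let $\Theta$ be any class with $V<\infty$. Fix the temperatures and any $\theta\in\Theta$ with $\sigma^{\rm hard}(\theta)>0$. With probability at least $1-\delta-2T_b\beta(b)$,

$$\mathrm{SR}^{\rm hard}(\tilde\theta_T)\ge\mathrm{SR}^{\rm hard}(\theta)-2\kappa(\theta)\big(\|\Lambda(\theta)\|_2+97\zeta\big),$$

provided the right side is positive.

If the benchmark $\theta$ satisfies A2, the shortfall is at most $C\kappa(\theta)(\varepsilon+\zeta)$. The other rules may have ties, vanishing signals or zero volatility, and $\Theta$ need not be compact. The theorem therefore covers the unrestricted AlphaGlass architecture.

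## 6 Conclusion

The accuracy of a rank-and-mask layer depends on how many stocks crowd its cutoffs. We have identified the sharp worst-case rate for both versions of the layer and shown that, with an anchored cutoff, a large cross-section takes the place of annealing. These bounds lead to consistent gradients and to guarantees for the portfolio that is traded.

We do not claim that (7), (8) or the logarithm in $\zeta$ is optimal. The oracle inequalities concern near-global maximizers and are informative only when $T$ is large relative to $V$. Theorem 4 shows that relaxing the latter requirement needs further assumptions on returns.

## References

Antczak, Jakub, Joanna Wojciechowicz, Łukasz Struski, and Jacek Tabor (2026) "LaPrune: Controllable differentiable sparsity at million scale," arXiv:2608.04057.

Anthony, Martin and John Shawe-Taylor (1993) "A result of Vapnik with applications," *Discrete Applied Mathematics*, 47, 207–217.

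Barendse, Sander and Ming Cheng (2026) "Sharpe ratio inference after machine learning," arXiv:2611.29747.

Bartlett, Peter L., Nick Harvey, Christopher Liaw, and Abbas Mehrabian (2019) "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, 20 (63), 1–17.

Bell, Sebastian, Ali Kakhbod, Martin Lettau, and Abdolreza Nazemi (2026) "AlphaGlass: Interpretable characteristic-based portfolio choice," NBER Working Paper 35186.

Horowitz, Joel L. (1992) "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60 (3), 505–531.

Koltchinskii, Vladimir and Dmitry Panchenko (2002) "Empirical margin distributions and bounding the generalization error of combined classifiers," *The Annals of Statistics*, 30 (1), 1–50.

Le Cam, Lucien and Grace L. Yang (1988) "On the preservation of local asymptotic normality under information loss," *The Annals of Statistics*, 16 (2), 483–520.

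Mammen, Enno and Alexandre B. Tsybakov (1999) "Smooth discrimination analysis," *The Annals of Statistics*, 27 (6), 1808–1829.

Mohri, Mehryar and Yutao Zhong (2026) "Mind the gap: Structure-aware consistency in preference learning," arXiv:2604.27733.

Qin, Tao, Tie-Yan Liu, and Hang Li (2010) "A general approximation framework for direct optimization of information retrieval measures," *Information Retrieval*, 13, 375–397.

Rastegar, Reza (2026) "Soft-to-hard routing in sparse mixture-of-experts models," arXiv:2605.02124.

van der Vaart, Aad W. (1998) *Asymptotic Statistics*, Cambridge University Press.

Xie, Yujia, Hanjun Dai, Minshuo Chen, Bo Dai, Tuo Zhao, Hongyuan Zha, Wei Wei, and Tomas Pfister (2020) "Differentiable top-k operator with optimal transport," arXiv:2002.06504.

Yu, Bin (1994) "Rates of convergence for empirical processes of stationary mixing sequences," *The Annals of Probability*, 22 (1), 94–116.

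## Appendix

### A.1 Proofs of the results in Sections 3–5

#### Proof of Theorem 1

**Part (1).** *Step 1: Normalization.* Since $\big||m|_1-k\big|\le D$,

$$\Big|\frac{m}{|m|_1}-\frac hk\Big|_1\le\frac{\big||m|_1-k\big|}{k}+\frac Dk\le\frac{2D}{k}.$$

Each portfolio has gross exposure at most two. Adding the legs gives $|w^{\rm soft}-w^{\rm hard}|_1\le\Lambda$.

*Step 2: Separation of soft ranks.* Let $c$ be any point between the $k$-th and $(k+1)$-th largest signals, endpoints included. Number the selected stocks $1,2,\dots$ by increasing distance from $c$, and do the same for the unselected stocks. Call this number the stock's *depth*. A stock is *far* if $|s_i-c|>\tau_r$ and *near* otherwise.

Let stock $i$ be far and have depth $d$. All summands of $G(s_i)-G(c)$ have the same sign. At least $d$ signals lie in the closed interval between $c$ and $s_i$. Each of them contributes the integral of $\phi'$ over an interval that contains zero and has length above one. Because $\phi'$ is even and decreasing in $|x|$, that integral is at least $\phi(1)-1/2>1/5$. Hence

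$$|G(s_i)-G(c)|\ge d/5. \tag{A.1}$$

Note also that $\psi=2\sum_{d\ge1}e^{-d/(10\tau_m)}$.

*Step 3: Anchored cutoff.* Here $|m_i-h_i|\le\exp(-|G(s_i)-G(c)|/\tau_m)$. By (A.1), far stocks contribute at most $\psi$ to $D$. On $[c-\tau_r,c+\tau_r]$ we have

$$G'\ge N(\tau_r)\phi'(2)/\tau_r\ge N(\tau_r)/(10\tau_r).$$

With $u_*=10\tau_r\tau_m/N(\tau_r)$, near stocks therefore contribute at most $\sum_{\rm near}e^{-|s_i-c|/u_*}$. This sum is at most $K(u_*)$. For any $u>0$ it is also at most

$$N(u)+N(\tau_r)e^{-u/u_*}\le N(u)+\frac{10\tau_r\tau_m}{eu},$$

since $xe^{-x}\le1/e$. This proves (6).

*Step 4: Fixed cutoff.* Write $K=K(\tau_r)$. Then

$$|G(c)-(n-k)|\le\sum_i\Big|\phi\Big(\frac{c-s_i}{\tau_r}\Big)-(1-h_i)\Big|\le K.$$

At most $eK$ stocks are near, and at most $20K$ have depth $d\le10K$. Each contributes at most one to $D$. For every other stock, (A.1) shows that $G(s_i)-(n-k)$ has the correct sign and absolute value at least $d/5-K\ge d/10$. These stocks contribute at most $\psi$, which proves (5).

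**Part (2).** Define

$$\bar K(u)=1+\sum_{j=1}^ne^{1-j}N(ju).$$

Grouping stocks by distance and using $ne^{-n}\le1$ gives $\bar K(u)\ge\max\{K(u),N(u)\}$. By A2 and Minkowski's inequality,

$$\|\bar K(u)\|_4\le C\big(1+k(Mu)^\alpha\big). \tag{A.2}$$

For the fixed cutoff, take $u=\tau_r$. For the anchored cutoff, choose $u$ so that $(Mu)^{1+\alpha}=M\tau_r\tau_m/k$, in which case $\tau_r\tau_m/(uk)=(Mu)^\alpha$. Let $E^\pm(u)=\min\{1,\bar K(u)/k\}$ for the two legs. In both cases, part (1) and (A.2) yield

$$\Lambda\le C\big(E^+(u)+E^-(u)+\varepsilon\big),\qquad\|E^\pm(u)\|_4\le C\varepsilon. \tag{A.3}$$

Thus $\|\Lambda\|_4\le C\varepsilon$.

For (7), take $u=10\tau_r\tau_m/(\rho k)$. When both legs have $N(\tau_r)\ge\rho k$, the first bound in (6) gives $D\le\bar K(u)+\psi$, and (A.2) applies. The complementary event has probability at most $2k^{-4}$ and contributes at most $C/k$ to $\|\Lambda\|_4$.

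Finally, if $|\mu'-\mu|\le\eta$ and $|\sigma'-\sigma|\le\eta\le\sigma/2$, then

$$\Big|\frac{\mu'}{\sigma'}-\frac\mu\sigma\Big|=\frac{|(\mu'-\mu)-(\mu/\sigma)(\sigma'-\sigma)|}{\sigma'}\le\frac{2\eta}{\sigma}\Big(1+\frac{|\mu|}{\sigma}\Big). \tag{A.4}$$

Since $|\pi^{\rm soft}-\pi^{\rm hard}|\le R\Lambda$, we may take $\eta=R\|\Lambda\|_2$. The requirement that the stated bound be at most one ensures $\eta\le\sigma/2$.

**Part (3).** The next lemma combines blocking (Yu, 1994) with the classical relative-deviation argument (Anthony and Shawe-Taylor, 1993).

**Lemma 1.** *Fix a $[0,1]$-valued function $g_0$ of one month's data. With probability at least $1-\delta-2T_b\beta(b)$, for all $\theta\in\Theta$ and $u>0$,*

$$|\hat\mu^{\rm hard}_T-\mu^{\rm hard}|\le64R\zeta,\qquad|\hat\sigma^{\rm hard}_T-\sigma^{\rm hard}|\le64R\zeta,$$

*and $\|f\|_T\le\|f\|_2+8\zeta$ for $f\in\{E^+(u),E^-(u),g_0\}$.*

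*Proof.* Let $\mathcal G$ consist of the $[0,1]$-valued functions

$$E^\pm(u)^2,\qquad g_0^2,\qquad\frac{\pi^{\rm hard}+2R}{4R},\qquad\frac{(\pi^{\rm hard}-z)^2}{16R^2},$$

where $\theta$ and $u$ vary and $z$ ranges over $T+1$ equally spaced points from $-2R$ to $2R$.

On any $T$ months, the hard weights and $E^\pm(u)$ are determined by the comparisons $s_i-s_j>uy$ for $y=0,\dots,n$. By Sauer's lemma, $\mathcal G$ produces at most $\Gamma=(T+5)(Tn^2(n+1)+1)^V$ vectors of values on these months. Since $n,T\ge2$, we have $8\Gamma\le(nT)^{6V}$. Therefore

$$x:=\sqrt{8\log(8\Gamma/\delta)/T_b}\le7\zeta.$$

Divide the first $2bT_b$ months into blocks of length $b$. The joint law of the odd blocks is within total variation distance $T_b\beta(b)$ of the product of their marginals (Yu, 1994). At that cost in probability, we treat them as independent.

For $g\in\mathcal G$, let $Y_j$ be its average over odd block $j$, and let $A$ be the mean of the $Y_j$. Define $Y_j'$ and $A'$ from an independent copy. Because $Y_j'\in[0,1]$, we have $\operatorname{Var}(A')\le\mathbb Eg/T_b$, and so $\mathbb E(\sqrt{A'}-\sqrt{\mathbb Eg})^2\le1/T_b$. As $T_bx^2\ge8$, Chebyshev's inequality gives

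$$\mathbb P\Big(\sup_g|\sqrt A-\sqrt{\mathbb Eg}|>x\Big)\le2\,\mathbb P\Big(\sup_g|\sqrt A-\sqrt{A'}|>x/2\Big).$$

Swap each block with its copy independently with probability $1/2$. This preserves the joint law and the sum $A+A'$. For a given $g$, the event on the right requires $|A-A'|>(x/2)\sqrt{A+A'}$, while $\sum_j(Y_j-Y_j')^2\le T_b(A+A')$. By Hoeffding's inequality, its conditional probability is at most $2e^{-T_bx^2/8}$.

The two samples contain at most $T$ months in total. A union bound thus limits the left side to $4\Gamma e^{-T_bx^2/8}=\delta/2$. The even blocks are handled identically, and the pooled average lies between the odd and even averages. The leftover months change the average by at most $1/T_b$. With the stated probability, therefore,

$$\sup_{g\in\mathcal G}\Big|\Big(\frac1T\sum_tg_t\Big)^{1/2}-(\mathbb Eg)^{1/2}\Big|\le x+T_b^{-1/2}\le8\zeta.$$

This proves the claim for $f$. The claim for means follows from $|y-y'|\le2|\sqrt y-\sqrt{y'}|$ on $[0,1]$. For volatilities, use $\sigma=\min_{|z|\le2R}\|\pi-z\|_2$ and its sample analog. Restricting $z$ to the grid raises each minimum by at most $2R/T$, so the error is at most $32R\zeta+2R/T\le64R\zeta$. □

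Apply the lemma with $g_0=0$. Its event does not depend on the temperatures. On that event, (A.3) gives $\|\Lambda\|_T\le C(\varepsilon+\zeta)$ for every rule satisfying A2. Moreover, for every rule,

$$|\hat\mu^{\rm soft}_T-\mu^{\rm hard}|,\ \ |\hat\sigma^{\rm soft}_T-\sigma^{\rm hard}|\ \le\ R(\|\Lambda\|_T+64\zeta). \tag{A.5}$$

Inequality (A.4) completes the proof. □

#### Proof of Theorem 2

*Step 1: Signals.* Write $\varepsilon=(1+\tau_m)/k+\varepsilon'$, and set

$$y_*=\min\{k,\max\{\tau_m,k\varepsilon'\}\},\qquad H=\max\{1,\lfloor y_*/8\rfloor\}.$$

Then $H\le k/3$ and $k\min\{1,\varepsilon\}\le1+2y_*\le33H$. Let $W=(8H/k)^{1/\alpha}/M$ if $H\ge2$, and $W=\tau_r\min\{1,\tau_m\}$ if $H=1$.

Take deterministic signals $s_1>\dots>s_n$ that are symmetric about zero. The $4H$ stocks in positions $k-3H+1,\dots,k+H$ form a cluster, equally spaced over an interval of length $W$. Its mirror image lies at the bottom, and the two clusters are disjoint because $k+H\le n/3$. All other consecutive gaps equal a large number $B$. We call positions $k+1,\dots,k+H$ the *outsiders*. The two rules are $s$ and $-s$.

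Choose $B$ so that $k(MB)^\alpha\ge n$. Then A2 holds for $u\ge B$. For $u<B$, only the cluster is counted. If $H=1$, then $N(u)\le4$. If $H\ge2$, then

$$N(u)\le1+8H\min\{1,u/W\}\le1+8H(u/W)^\alpha=1+k(Mu)^\alpha.$$

By symmetry, both legs of both rules satisfy A2.

*Step 2: The mask does not exclude the outsiders.* Let $G_0$ be the part of the sum $G$ that comes from the upper cluster. As $B\to\infty$, each member of that cluster has $G(s_i)\to n-k-H+G_0(s_i)$. For an outsider, $a-G(s_i)$ therefore tends to $H-G_0(s_i)$ under the fixed cutoff and to $G_0(c)-G_0(s_i)$ under the anchored cutoff. This limit is at most $\tau_m$ in each of three cases:

- (i) $4H\le\tau_m$, because $0<G_0<4H$.
- (ii) The cutoff is fixed and $W\le\tau_r$, because then $G_0(s_i)\ge4H\phi(-1)>H$.
- (iii) The cutoff is anchored and $HW\le\tau_r\tau_m$, because $G_0'\le H/\tau_r$.

If $H=1$, case (ii) or (iii) holds by the choice of $W$. If $H\ge2$, then either $8H\le\tau_m$, which gives (i), or $8H/k\le\varepsilon'$, which gives (ii) or (iii) by (4). For large $B$, every outsider thus satisfies

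$$a-G(s_i)\le2\tau_m,\qquad G(s_i)\ge n-k-H\ge2n/3. \tag{A.6}$$

*Step 3: Net weights.* Put $y_i=(G(s_i)-n/2)/\tau_m$ and $z=(a-n/2)/\tau_m\ge0$. For any signal vector that is symmetric about zero, $G(-x)=n-G(x)$ and the two legs have the same total mask. Hence

$$|m|_1\,w_i^{\rm soft}=\phi(y_i-z)-\phi(-y_i-z)=\frac{\sinh y_i}{\cosh y_i+\cosh z}. \tag{A.7}$$

Let $y_0=n/(6\tau_m)$. By (A.6), an outsider has $y_i\ge y_0$ and $\cosh z\le e^2\cosh y_i$, so (A.7) is at least $\tanh(y_0)/9$. Every stock has $y_i\le3y_0$, so (A.7) is at most $\tanh(3y_0)\le3\tanh y_0$.

Let $\lambda$ be the total soft weight of the outsiders divided by that of the top $k$ stocks. These bounds and the monotonicity of the weights give

$$\frac{\min\{1,\varepsilon\}}{900}\le\frac{H}{27k}\le\lambda\le\frac Hk\le\frac13.$$

*Step 4: Returns.* Let $\xi_t$ be independent fair signs. The top $k$ stocks return $\xi_t-\lambda/2$, the outsiders return $1$, and all other stocks return $0$.

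Under rule $s$, the hard return is $\xi_t-\lambda/2$ and the soft return is a positive constant times $\xi_t+\lambda/2$. The hard and soft Sharpe ratios are $-\lambda/2$ and $\lambda/2$. Rule $-s$ reverses both signs. The gap and the shortfall both equal $\lambda$, and $R=2$ gives $\kappa\le3$. The sample criterion selects $s$ whenever the sample mean $\bar\xi$ is nonnegative, which has probability at least $1/2$. □

#### Proof of Theorem 3

Rescale returns so that $R=1$, and write $\sigma=\sigma^{\rm hard}(\theta)$. For either portfolio, let $Q=(\mathbb E\pi,\mathbb E\pi^2)$. Then $\mathrm{SR}=F(Q)$ with $F(\mu,\nu)=\mu/\sqrt{\nu-\mu^2}$. The first two derivatives of $F$ are bounded by $C'$ on the convex set

$$\mathcal D=\{(\mu,\nu):\mu^2+\sigma^2/16\le\nu\le4\}.$$

Both population moment vectors lie in $\mathcal D$, since $\sigma^{\rm soft}\ge\sigma/2$.

*Step 1: Bias.* Let $g$ be a bounded function of signals and returns. Factoring $p_{\theta+v}-p_\theta$ as a difference of squares and using A3 gives

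$$\mathbb E_{\theta+v}g-\mathbb E_\theta g=v^\top\mathbb E[gU]+o(|v|).$$

As in the Cramér–Rao inequality, it follows that $|\nabla\mathbb Eg|\le\sqrt{\mathcal In}\,\|g\|_2$.

Both portfolio returns are bounded functions of signals and returns, with no other dependence on $\theta$. We apply this bound to the returns, their squares, and the corresponding soft-minus-hard differences. This shows that both moment vectors are differentiable, with

$$|\nabla Q^{\rm hard}|\le C\sqrt{\mathcal In},\qquad|\nabla Q^{\rm soft}-\nabla Q^{\rm hard}|\le C\|\Lambda\|_4\sqrt{\mathcal In}.$$

Also $|Q^{\rm soft}-Q^{\rm hard}|\le C\|\Lambda\|_4$. The chain rule yields

$$|\nabla\mathrm{SR}^{\rm soft}-\nabla\mathrm{SR}^{\rm hard}|\le C'\|\Lambda\|_4\sqrt{\mathcal In}. \tag{A.8}$$

*Step 2: Monthly gradients.* Since $\phi'\le1/4$, each $G(s_i)$ is $Ln/(2\tau_r)$-Lipschitz in $\theta$. The same holds for $a$, which is either a constant or an order statistic of the $G(s_i)$. Thus $z_i=(G(s_i)-a)/\tau_m$ is $L_*$-Lipschitz with $L_*=Ln/(\tau_r\tau_m)$. By A3, it is almost surely differentiable at $\theta$.

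The leg weights $w_i=m_i/|m|_1$ satisfy

$$\nabla w_i=w_i\Big[(1-m_i)\nabla z_i-\sum_jw_j(1-m_j)\nabla z_j\Big].$$

Because $m_i(1-m_i)\le|m_i-h_i|$ and $|m|_1\ge k-D$,

$$\sum_iw_i(1-m_i)\le\min\{1,D/|m|_1\}\le\min\{1,2D/k\}\le\Lambda.$$

Adding the legs gives $|\nabla\pi^{\rm soft}|\le4L_*\Lambda$ and $|\nabla(\pi^{\rm soft})^2|\le16L_*\Lambda$. The same calculation shows that $\pi^{\rm soft}$ is $4L_*$-Lipschitz near $\theta$. Dominated convergence therefore allows us to exchange gradients and expectations. In particular, $|\nabla Q^{\rm soft}|\le CL_*\|\Lambda\|_4$.

*Step 3: Sampling error.* Let $Y_t$ be a vector-valued function of month $t$. Berbee's coupling lemma provides a copy $Y_j^*$ of $Y_j$ that is independent of $Y_0$ and differs from $Y_j$ with probability at most $\beta(j)$. By Hölder's inequality,

$$\big|\mathbb E\langle Y_0,Y_j\rangle-|\mathbb EY_0|^2\big|=|\mathbb E\langle Y_0,Y_j-Y_j^*\rangle|\le2\beta(j)^{1/2}\|Y_0\|_4^2.$$

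The sample mean of $Y_t$ thus has mean squared error at most $C'\|Y_0\|_4^2/T$. Apply this to $(\pi^{\rm soft},(\pi^{\rm soft})^2)$ and to its gradient. By Chebyshev's inequality, with probability at least $1-\delta$,

$$|\hat Q^{\rm soft}-Q^{\rm soft}|\le\frac{C'}{\sqrt{\delta T}},\qquad|\nabla\hat Q^{\rm soft}-\nabla Q^{\rm soft}|\le\frac{C'L_*\|\Lambda\|_4}{\sqrt{\delta T}}.$$

For $\delta T$ large enough, the first bound places $\hat Q^{\rm soft}$ in $\mathcal D$. The chain rule and (A.8) then give (8). □

#### Proof of Theorem 4

For part (1), optimality of $\hat\theta_T$ bounds the shortfall by $2\sup_\theta|\widehat{\mathrm{SR}}{}^{\rm soft}_T-\mathrm{SR}^{\rm hard}|$. Theorem 1(3) gives the claim.

For part (2), we use Assouad's method. Each month has a type $j$, drawn uniformly from $\{1,\dots,V\}$. Stock $i$ has characteristic vector $iBe_j\in\mathbb R^V$, where $e_j$ is the $j$-th unit vector and $k(MB)^\alpha\ge n$. Let $s_\theta(x)=\theta^\top x$ with $\theta\in\{\pm1\}^V$. Then A2 holds. The rescaled signal differences lie in a $V$-dimensional linear space of functions, so the VC dimension in Section 2.2 is at most $V$.

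Let $\gamma=\frac14\min\{1,\sqrt{V/T}\}$. In market $\omega\in\{\pm1\}^V$, the $k$ stocks with the largest indices share a return $\xi_t\in\{\pm1\}$ with conditional mean $\gamma\omega_j$. All other stocks return zero. The hard return is $\theta_j\xi_t$, with mean $\mu=\gamma\theta^\top\omega/V$ and variance $1-\mu^2$. Hence $\kappa\le2$. Since $\mu/\sqrt{1-\mu^2}$ has slope at least one, the shortfall of $\theta$ is at least

$$\frac{2\gamma}{V}\,\#\{j:\theta_j\ne\omega_j\}.$$

Flipping one coordinate of $\omega$ changes the law of the sample by a Kullback–Leibler divergence of $(T/V)\gamma\log\frac{1+\gamma}{1-\gamma}\le1/6$. By Pinsker's inequality, the total variation distance is below $1/2$. Under a uniform prior on $\omega$, any estimator therefore misses each coordinate with probability at least $1/4$. Its average shortfall is at least $\gamma/2$. □

#### Proof of Proposition 1

Let $\xi_t$ be independent fair signs. The $k$ stocks with the largest $x_i$ return $\xi_t-1/2$, the next $4k$ return $1$, and the rest return $0$. The hard return is $\operatorname{sign}(\theta)(\xi_t-1/2)$.

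For $\theta>0$, let $\lambda(\theta)$ be the soft weight of the second group divided by that of the first. By (A.7), both weights are positive. For every $\theta\neq0$,

$$\widehat{\mathrm{SR}}{}^{\rm soft}_T(\theta)=\operatorname{sign}(\theta)\,\frac{\bar\xi-1/2+\lambda(|\theta|)}{\sqrt{1-\bar\xi^2}}.$$

As $\theta\downarrow0$ at any fixed temperatures, $y_i=n\theta x_i/(4\tau_r\tau_m)+o(\theta)$ in (A.7), and $z$ has a finite limit. The weights become proportional to $x_i$. The first $j$ positive half-integers sum to $j^2/2$, so

$$\lambda(\theta)\to\frac{(4k)^2}{(5k)^2-(4k)^2}=\frac{16}{9}.$$

By Hoeffding's inequality, $|\bar\xi|\le1/4$ with probability at least $1-2e^{-T/32}$. On this event, the signed numerator is below $3/4$ for every $\theta<0$, while its limit as $\theta\downarrow0$ exceeds one. The denominator is at most one, so every negative $\theta$ falls short of the supremum by more than $1/4$. An $\ell_1$ penalty can only lower the criterion, and it vanishes as $\theta\downarrow0$, so the conclusion is unchanged. □

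#### Proof of Theorem 5

Apply Lemma 1 with $g_0=\Lambda(\theta)/4$. By (A.5), every $\vartheta\in\Theta$ satisfies

$$\mu^{\rm hard}(\vartheta)\ge\hat\mu_T^{\rm soft}(\vartheta)-p_T(\vartheta),\qquad\sigma^{\rm hard}(\vartheta)\le\hat\sigma_T^{\rm soft}(\vartheta)+p_T(\vartheta).$$

Hence

$$J_T(\vartheta)>0\quad\Longrightarrow\quad\mathrm{SR}^{\rm hard}(\vartheta)\ge J_T(\vartheta). \tag{A.9}$$

For the benchmark, Lemma 1 gives $p_T(\theta)\le\bar p:=R(\|\Lambda(\theta)\|_2+96\zeta)$. Let $\mu$ and $\sigma$ be its hard mean and volatility. Positivity of the stated bound implies $\mu>2\bar p$. Using (A.5) again,

$$J_T(\theta)\ge\frac{\mu-2\bar p}{\sigma+2\bar p}\ge\frac\mu\sigma-\frac{2\bar p}{\sigma}\Big(1+\frac\mu\sigma\Big)=\mathrm{SR}^{\rm hard}(\theta)-2\kappa(\theta)\big(\|\Lambda(\theta)\|_2+96\zeta\big).$$

Since $\sigma\le2R$, we have $2\kappa(\theta)\ge1$. Thus $J_T(\tilde\theta_T)\ge J_T(\theta)-\zeta$ is at least the stated bound, which is positive. The result follows from (A.9). □

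### A.2 Verifying the assumptions

**Crowding.** Suppose that, given a common state, the signals are i.i.d. with density at most $\bar f$. Transform them to uniform variables with their conditional distribution function. Uniform spacings are exchangeable. The number of other signals within $u$ of the cutoff on a given side is therefore stochastically dominated by a binomial variable with mean at most $\ell=n\bar fu$. The fourth moment of that variable is at most

$$\ell+7\ell^2+6\ell^3+\ell^4\le(\ell+3/2)^4.$$

Hence $\|N(u)\|_4\le4+2n\bar fu$, which is A2 with $\alpha=1$ and $M=2\bar fn/k$.

**A Gaussian design.** Suppose that, given a common state $f$, the stocks are i.i.d. with $X_i\sim N(0,I)$. Let returns have a positive conditional density $p(r\mid x,f)$ on $[-R,R]$ whose logarithm has a uniformly bounded and continuous gradient in $x$. Take $s_\theta(x)=\theta^\top x$ with fixed $\theta\ne0$, and hold $k/n$ and $\tau_r$ fixed.

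A2 follows from the preceding paragraph. The signal density is positive near both cutoff quantiles. By the Dvoretzky–Kiefer–Wolfowitz inequality, there is a $\rho>0$ for which $\mathbb P(N(\tau_r)<\rho k)$ is exponentially small in $n$. Thus (7) applies for large $n$.

For the information bound, write $(\theta+v)^\top x=\theta^\top A_vx$ with $A_v=I+\theta v^\top/|\theta|^2$. Signals and returns under $\theta+v$ are then a fixed function of $(f,(A_vX_i,r_i)_{i\le n})$. Given $f$, each pair $(A_vX_i,r_i)$ has a positive density that is continuously differentiable in $v$ near zero, with score $O(1+|x|^2)$. This family is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), and conditional independence makes its information $O(n)$. Passing to a function of the data preserves differentiability in quadratic mean and cannot increase information (Le Cam and Yang, 1988). Hence $\mathcal I=O(1)$.

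Gaussian characteristics are unbounded, so the Lipschitz clause of A3 holds only with the random constant $L_t=\max_i|X_{i,t}|$. Step 2 of the proof of Theorem 3 applies month by month with this integrable constant. Step 3 then gives (8) with $\|L_t\Lambda\|_4$ in place of $L\|\Lambda\|_4$. Truncating $L_t$ at a large multiple of $\sqrt{\log n}$ shows that $\|L_t\Lambda\|_4=O(\sqrt{\log n}/n)$. If the hard volatility stays bounded away from zero, the gradient error in this design is therefore $O_p\big(n^{-1/2}+\sqrt{(\log n)/T}\big)$.
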